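# Random Reshuffling with Long Epochs: Optimal Complexity on Smooth Nonconvex Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study random reshuffling (RR) on a sum of $n$ nonconvex functions with Lipschitz gradients and Hessians, the setting in which Niu obtained the rate $O(T^{-2/3})$ after $T$ epochs. Existing guarantees for RR in this setting are never better than the $n\varepsilon^{-2}$ component gradients that full gradient descent needs to find an $\varepsilon$-stationary point. We go below this cost by allowing stepsizes much larger than $1/n$. With an averaged output, and a guard that ends an epoch once the iterate has moved far, RR needs
$$\widetilde O\big(\varepsilon^{-3}+\min\{\sqrt n,\varepsilon^{-1}\}\,\varepsilon^{-5/2}\big)$$
component gradients. The guard is unnecessary when $n\le\varepsilon^{-2}$ and the dimension is at most $\varepsilon^{-1}$. We prove a lower bound that matches up to logarithms and holds for every order of the components and every sequence of stepsizes up to $1/L$, where $L$ is the smoothness constant.

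## 1 Introduction

Our subject is the finite-sum problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$
where the $f_i$ are smooth and may be nonconvex. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. When $n$ is large, the usual methods take steps
$$x_{k+1}=x_k-\gamma_k\nabla f_{i_k}(x_k). \tag{2}$$
They differ in the order of the indices. Stochastic gradient descent (SGD) draws them independently, the incremental method repeats one order, and RR uses a fresh random permutation in each epoch.

### 1.1 Overview of the Results

The main theorem of Niu [1] treats RR under Lipschitz gradients, Lipschitz Hessians and bounded gradients. Under these assumptions we determine, up to logarithms, the best dependence on $n$ and $\varepsilon$ attainable by (2) with stepsizes at most $1/L$ and an averaged output.

Theorem 1 gives upper bounds for two versions of RR with a constant stepsize. The *plain* version has exactly the iterates of [1] and changes only the returned point. The *guarded* version may reshuffle before a pass is complete, and its bound depends on the dimension only through logarithms. Theorem 2 shows that no other order or stepsize schedule improves on the guarded version by more than a logarithmic factor.

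## 2 Comparison with Known Rates

Table 1 counts component gradients. The constants of the problem are fixed, and logarithms are omitted.

| Method | Complexity | Value at $n=\varepsilon^{-3/2}$ |
|---|---|---|
| RR [1] (see note) | $\varepsilon^{-3}+n\varepsilon^{-8/3}$ | $\varepsilon^{-25/6}$ |
| RR [2, 3], no Hessian assumption | $n\varepsilon^{-2}+\sqrt n\,\varepsilon^{-3}$ | $\varepsilon^{-15/4}$ |
| Gradient descent | $n\varepsilon^{-2}$ | $\varepsilon^{-7/2}$ |
| Averaged SGD [5] | $\varepsilon^{-7/2}$ | $\varepsilon^{-7/2}$ |
| **Plain RR, Theorem 1** | $\varepsilon^{-3}+\sqrt n\,\varepsilon^{-5/2}+n\varepsilon^{-3/2}+\sqrt{n\min\{n,d\}}\,\varepsilon^{-2}$ | $\varepsilon^{-13/4}$ if $d\le\varepsilon^{-1}$ |
| **Guarded RR, Theorem 1** | $\varepsilon^{-3}+\min\{\sqrt n,\varepsilon^{-1}\}\varepsilon^{-5/2}$ | $\varepsilon^{-13/4}$ |
| **Lower bound, Theorem 2** | $\varepsilon^{-3}+\min\{\sqrt n,\varepsilon^{-1}\}\varepsilon^{-5/2}$ | $\varepsilon^{-13/4}$ |

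Table 1: Cost of finding an $\varepsilon$-stationary point.

*Note.* The rate announced in [1] is $O(T^{-2/3})$. For a constant stepsize, the theorem there gives a bound of order $(n\gamma T)^{-1}+\gamma^2+n^3\gamma^3+n^4\gamma^4$. The table uses the best $\gamma$ in that bound.

The recent survey [4] lists [2, 3] as the best upper bound for smooth nonconvex RR and records no lower bound specific to RR. Koloskova et al. [6] removed $n$ from the term $n\varepsilon^{-2}$ at the price of a worse noise term, and asked whether that price can be avoided. With Lipschitz Hessians and the guard, Theorem 1 improves both terms.

Stepsizes far above $1/n$ have been analyzed for convex components by Liu [7]. Lipschitz Hessians are known to help RR on strongly convex sums [8, 9]. GraB [10] obtains a leading term $\varepsilon^{-3}$ by designing permutations from observed gradients. The nearest lower bounds are those of Cha, Lee and Yun [11], for arbitrary permutations with a constant stepsize on strongly convex sums, and of Drori and Shamir [12], for SGD with a stochastic oracle.

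Variance reduction achieves $n+\sqrt n\,\varepsilon^{-2}$ [13]. Such methods are not of the form (2), and our optimality claim does not concern them.

## 3 Random Reshuffling Method

An epoch of RR starts at a point $x_0$, draws a uniform permutation $\pi$ of $\{1,\dots,n\}$, and computes
$$x_{k+1}=x_k-\gamma\nabla f_{\pi(k+1)}(x_k),\qquad k=0,\dots,n-1. \tag{3}$$

### 3.1 Review of Proof Techniques

The analyses in [1, 2, 3] compare an epoch with one gradient step of length $n\gamma$. This requires $n\gamma L=O(1)$. With such a stepsize, descending a constant height along a slope of size $2\varepsilon$ already takes order $n\varepsilon^{-2}$ steps.

Fang, Lin and Zhang [5] instead follow SGD until it leaves a ball of radius $R\approx\sqrt\varepsilon$. If it stays for a long time, the mean of the iterates is nearly stationary. If it leaves early, $f$ drops by about $\varepsilon^{3/2}$. We borrow their ball test and averaged output.

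### 3.2 Idea of the New Analysis

For $\varepsilon^{-1}\ll n\ll\varepsilon^{-2}$ we use $\gamma\approx\sqrt{\varepsilon/n}$, which exceeds both $1/n$ and $\varepsilon^{3/2}$. Noise in directions of high curvature can then raise $f$ by order $\gamma$, more than is gained by leaving a ball. So $f(x_k)$ no longer measures progress.

However, the noise nearly cancels over each epoch, so most of it has bounded partial sums. We use this to construct a nearby sequence that follows gradient descent with small errors, and we measure progress on that sequence. The construction solves stable directions forward in time and unstable directions backward, a classical device in shadowing theory [14]. We join these local solutions over intervals adapted to the speed of the iterates, so that the descent pays for the joining error.

## 4 Concentration and Shadow Sequences

### 4.1 Background

Suppose $\nabla^2f$ is $L_H$-Lipschitz, and $z_1,\dots,z_M$ lie in a ball of radius $R$ and have mean $\bar z$. Their mean squared distance from $\bar z$ is at most $R^2$. Taylor expansion at $\bar z$ therefore gives
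$$\Big\|\nabla f(\bar z)-\frac1M\sum_k\nabla f(z_k)\Big\|\le \frac{L_HR^2}{2}. \tag{4}$$

We use the matrix Azuma inequality [15, Theorem 7.1] in the following form. Let $X_1,\dots,X_M$ be martingale differences that are vectors in $\mathbb R^d$ or symmetric $d\times d$ matrices, with $\|X_k\|\le a_k$ for constants $a_k$. Then, with probability at least $1-4de^{-\lambda}$,
$$\Big\|\sum_kX_k\Big\|\le\Big(8\lambda\sum_ka_k^2\Big)^{1/2}. \tag{5}$$
The vector case follows by symmetric dilation to dimension $d+1$.

Now let $A_1,\dots,A_n$ be fixed vectors or symmetric matrices with sum zero and norms at most $a$. If $U$ is a uniform subset of size $p$, then with probability at least $1-4de^{-\lambda}$,
$$\Big\|\frac1p\sum_{i\in U}A_i\Big\|\le 8a\sqrt{\lambda/p}. \tag{6}$$
To see this, delete uniformly chosen indices one at a time. The mean over the remaining indices is a martingale starting at zero. The deletion that leaves $j$ indices changes it by at most $2a/j$. Since $\sum_{j\ge p}j^{-2}\le2/p$, inequality (5) gives (6).

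### 4.2 Gradient Descent with Cancelling Noise

Fix $\gamma,R>0$ and a sequence $x_0,\dots,x_N$. Call an integer interval $[s,t]\subseteq[0,N]$ a *crossing* if $\|x_t-x_s\|\ge R$. Define
$$V:=\max\sum_{[s,t]}\frac{\|x_t-x_s\|^2}{\gamma(t-s)},$$
where the maximum is over families of crossings with disjoint interiors. The empty family has sum zero.

**Lemma 1.** Let $f$ have an $L$-Lipschitz gradient and an $L_H$-Lipschitz Hessian. Let $f(x_0)-\inf f\le\Delta$ and $\gamma L\le1/2$. Suppose that
$$x_{k+1}=x_k-\gamma\nabla f(x_k)-\gamma b_k+u_{k+1}-u_k,\qquad 0\le k<N, \tag{7}$$
where $\|u_k\|\le R/(60\ln(eN))$ for $0\le k\le N$. Then
$$V\le22\Delta+LR^2+16\gamma\sum_k\|b_k\|^2+\gamma NL_H^2R^4 .$$

*Proof.* **Step 1: a fixed Hessian.** Let $H$ be symmetric with $\|H\|\le L$. Let $\Pi_+$ and $\Pi_-$ project onto its nonnegative and negative eigenspaces, and put
$$w_k=\sum_{l=1}^{k}\gamma H(I-\gamma H)^{l-1}\Pi_+u_{k-l}-\sum_{l=1}^{N-k}\gamma H(I-\gamma H)^{-l}\Pi_-u_{k+l-1}.$$
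Substitution shows that
$$w_{k+1}=w_k-\gamma H(w_k-u_k). \tag{8}$$
For $a\in[0,1]$, both $a(1-a)^{l-1}$ and $a(1+a)^{-l}$ are at most $1/l$. Hence $\|w_k\|\le2\ln(eN)\max_i\|u_i\|$. In particular, $\|w_k\|$ and $\|w_k-u_k\|$ are at most $R/20$.

**Step 2: knots.** Set $s_0=0$. Let $s_{i+1}$ be the first $k>s_i$ with $\|x_k-x_{s_i}\|\ge R$, as long as one exists. If the last step of $[s_i,s_{i+1}]$ has length at least $R$, also mark the index $s_{i+1}-1$. List the $s_i$ and the marked indices as $0=t_0<\dots<t_q$.

If $t_j<k<t_{j+1}$, then $t_j$ is one of the $s_i$. Thus $x_k$ is within $R$ of $x_{t_j}$, and $x_{t_{j+1}}$ is within $2R$ of $x_{t_j}$. If $k>t_q$, then $x_k$ is within $R$ of $x_{t_q}$. Moreover,
$$\sum_{j<q}\frac{R^2}{\gamma(t_{j+1}-t_j)}\le2V. \tag{9}$$
Indeed, an interval $[s_i,s_{i+1}]$ that was not split is itself a crossing. One that was split contributes at most $2R^2/\gamma$, and its last step is a crossing.

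Let $\alpha_j$ equal $1$ at $t_j$ and $0$ at the other knots, be linear between knots, and be constant after $t_q$. These functions are nonnegative and sum to one. Whenever $\alpha_j(k)>0$, we have $\|x_k-x_{t_j}\|\le3R$.

**Step 3: the shadow sequence.** Let $w^j$ be the sequence of Step 1 for $H_j=\nabla^2f(x_{t_j})$. Define
$$y_k=x_k+\sum_j\alpha_j(k)(w^j_k-u_k),$$
so that $\|y_k-x_k\|\le R/20$. Write $\nabla f(y_k)-\nabla f(x_k)=\bar H_k(y_k-x_k)$, where $\bar H_k$ is the mean Hessian on the segment from $x_k$ to $y_k$. By (7) and (8),
$$y_{k+1}=y_k-\gamma\nabla f(y_k)+\gamma p_k,$$
where
$$p_k=-b_k+\sum_j\alpha_j(k)(\bar H_k-H_j)(w_k^j-u_k)+\frac1\gamma\sum_j\big(\alpha_j(k+1)-\alpha_j(k)\big)w^j_{k+1}.$$
If $\alpha_j(k)>0$, then $\|\bar H_k-H_j\|\le4L_HR$. The middle term therefore has norm at most $L_HR^2/5$. The last term has norm at most $R/(10\gamma(t_{j+1}-t_j))$ for $t_j\le k<t_{j+1}$, and it vanishes for $k\ge t_q$. With (9), this gives
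$$\gamma\sum_k\|p_k\|^2\le3\gamma\sum_k\|b_k\|^2+\frac3{25}\gamma NL_H^2R^4+\frac3{50}V. \tag{10}$$

**Step 4: descent.** Substitute $\nabla f(y_k)=p_k-(y_{k+1}-y_k)/\gamma$ into the smoothness inequality. Young's inequality and $\gamma L\le1/2$ yield
$$f(y_{k+1})\le f(y_k)-\frac{\|y_{k+1}-y_k\|^2}{4\gamma}+\frac\gamma2\|p_k\|^2 .$$
Since $\|\nabla f(x_0)\|^2\le2L\Delta$, we also have $f(y_0)-\inf f\le2\Delta+LR^2/400$.

On every crossing, $\|y_t-y_s\|\ge0.9\|x_t-x_s\|$. By Cauchy–Schwarz and the descent inequality,
$$V\le\frac2\gamma\sum_k\|y_{k+1}-y_k\|^2\le16\Delta+\frac{LR^2}{50}+4\gamma\sum_k\|p_k\|^2 .$$
Insert (10), move $0.24V$ to the left, and divide by $0.76$. □

## 5 RR on Smooth Nonconvex Functions

### 5.1 Problem and Assumptions

We consider (1) from an initial point whose value exceeds $\inf f$ by at most $\Delta$. The following conditions hold for every $i$, with positive constants.

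**(A1)** $\nabla f_i$ is $L$-Lipschitz.

**(A2)** $\nabla^2f_i$ is $L_H$-Lipschitz in operator norm.

**(A3)** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $x$.

The first two are the assumptions of [1]. The bound $\|\nabla f_i\|\le G$ used there implies (A3) with $\sigma=2G$.

### 5.2 Algorithm

> **RR with a block average**
>
> **Input:** an initial point, a stepsize $\gamma$, a radius $R$, and integers $m\le n$, $B$, $J$.
>
> **For** each of $J$ successive blocks:
>
> 1. Run $B$ epochs, each starting where the previous one ended. An epoch draws a fresh uniform permutation and performs the first $m$ steps of (3).
>    - *Plain version:* $m=n$, and every epoch is completed.
>    - *Guarded version:* an epoch also ends as soon as an iterate is at distance at least $2R$ from the start of that epoch.
> 2. If all iterates of the block, including the last, are at distance less than $R$ from its first point, **accept** the block. Return the mean $\hat x$ of the points at which it evaluated gradients.
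>
> If no block is accepted, return the initial point.

The method evaluates at most $N:=mBJ$ component gradients. Besides the permutation, it stores a constant number of vectors.

Given an accuracy $\varepsilon$ and a failure probability $\delta\in(0,1)$, we choose the parameters as follows. Let $c\in(0,1/2]$ be a small absolute constant, let $\Lambda\ge1$ be a logarithmic factor specified below, and put $\kappa=\min\{n,d\}$. The guarded version uses
$$m=\min\big\{n,\lceil\Lambda\sigma^2/(c\varepsilon)^2\rceil\big\}.$$
Both versions use
$$R=\min\Big\{\sqrt{\frac{c\varepsilon}{L_H}},\ \frac{c\varepsilon\sqrt m}{L\Lambda}\Big\},\qquad 
\gamma=\min\Big\{\frac{cR}{\sigma\sqrt m\,\Lambda^{3/2}},\ \frac{R}{\varepsilon m},\ \frac{c}{L\Lambda\sqrt{n\kappa}}\Big\}, \tag{11}$$
except that **the third entry in $\gamma$ is omitted in the guarded version**. Finally,
$$B=\Big\lceil\frac{2R}{\varepsilon\gamma m}\Big\rceil,\qquad J=\Big\lceil\frac{150\Delta}{\varepsilon R}\Big\rceil .$$
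We require $\Lambda\ge\ln(20ndN/\delta)$. Part (e) of the proof bounds $N$ by $\Lambda^{5/2}$ times a quantity independent of $\Lambda$, so a value of logarithmic size meets this requirement.

### 5.3 Convergence Analysis

**Theorem 1.** Assume (A1)–(A3) and $0<\varepsilon\le\min\{\sigma,\sqrt{L\Delta},L_H\Delta/L\}$. If the absolute constant $c$ is small enough, then with probability at least $1-\delta$ each version returns a point with $\|\nabla f(\hat x)\|\le\varepsilon$. For the guarded version,
$$N=O\bigg(\Lambda^{5/2}\Big[\frac{L\sigma\Delta}{\varepsilon^3}+\frac{\sqrt{L_H}\,\sigma\Delta}{\varepsilon^{5/2}}\min\Big\{\sqrt n,\frac\sigma\varepsilon\Big\}\Big]\bigg).$$
For the plain version,
$$N=O\bigg(\Lambda^{5/2}\Big[\frac{L\sigma\Delta}{\varepsilon^3}+\frac{\sqrt{nL_H}\,\sigma\Delta}{\varepsilon^{5/2}}+\frac{n\sqrt{L_H}\,\Delta}{\varepsilon^{3/2}}+\frac{\sqrt{n\kappa}\,L\Delta}{\varepsilon^2}\Big]\bigg).$$

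*Proof.* Below, $C$ denotes absolute constants that do not depend on $c$. Put $\tau=\gamma mB$. The choice of parameters implies
$$\gamma L\le\frac12,\qquad LR^2\le\Delta,\qquad \frac{2R}\varepsilon\le\tau\le\frac{3R}\varepsilon,\qquad \gamma N=J\tau\ge\frac1L. \tag{12}$$
For the analysis, let the iteration continue through all $J$ blocks, even after an acceptance.

**(a) Concentration within an epoch.** Condition on the history before an epoch. Write its iterates as $x_0,\dots,x_K$, where $1\le K\le m$. Let $U_k=\{\pi(k+1),\dots,\pi(n)\}$, and define
$$\xi_i=\nabla f_i-\nabla f,\qquad \phi_i(x)=\xi_i(x)-\xi_i(x_0),\qquad \Phi_k(x)=\frac1{n-k}\sum_{i\in U_k}\phi_i(x).$$
The $\phi_i$ sum to zero, are $2L$-Lipschitz, and have norm at most $2\sigma$. For $k<K$ set
$$\beta_k=\Phi_k(x_k),\qquad \zeta_k=\phi_{\pi(k+1)}(x_k)-\beta_k .$$
For $k\ge K$ set $\zeta_k=0$ and $x_k=x_K$. The event $\{k<K\}$ and the point $x_k$ are determined by the first $k$ indices, so the $\zeta_k$ are martingale differences. They satisfy $\|\zeta_k\|\le4\min\{\sigma,L\|x_k-x_0\|\}$.

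Apply (5) and (6) with $\lambda=\Lambda$. For each $k$, each of the following inequalities fails with probability at most $4de^{-\Lambda}$:
$$\Big\|\sum_{j=1}^k\xi_{\pi(j)}(x_0)\Big\|\le C\sigma\sqrt{m\Lambda},\qquad \Big\|\sum_{j<k}\zeta_j\Big\|\le C\sigma\sqrt{m\Lambda}\qquad(1\le k\le m), \tag{13}$$
$$\Big\|\sum_{j<m}\zeta_j\,\mathbf 1\{\|x_j-x_0\|<2R\}\Big\|\le CLR\sqrt{m\Lambda}, \tag{14}$$
$$\|\nabla\Phi_k(x_0)\|\le CL\sqrt{\Lambda/(n-k)}\qquad(0\le k<m). \tag{15}$$
For (15) we used the symmetric matrices $\nabla^2f_i(x_0)-\nabla^2f(x_0)$.

In the plain version we also need, with the same failure probability for each $k<n$,
$$\|\Phi_k(x)\|\le CL\big(\|x-x_0\|+R\big)\sqrt{\kappa\Lambda/(n-k)}\qquad\text{for all }x. \tag{16}$$
If $\kappa=n$, this follows from the Lipschitz bound. Suppose $\kappa=d$. Outside the ball of radius $\sigma\sqrt n/L$ about $x_0$, it follows from $\|\Phi_k\|\le2\sigma$.

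That ball has an $(R/\sqrt n)$-net with at most $(1+2\sigma n/(LR))^d$ points. By (11) and (12), $\sigma n/(LR)\le\sqrt n/(\gamma L)\le\sqrt nN$, so the net has at most $e^{d\Lambda}$ points. Apply (6) at each net point $x$, with $a=2L\|x-x_0\|$ and $\lambda=(d+1)\Lambda$. A union bound and the Lipschitz continuity of $\Phi_k$ give (16).

There are $N/m$ epochs and at most $5m$ events in each. Thus all these inequalities hold in all epochs with probability at least $1-20dNe^{-\Lambda}\ge1-\delta$. We work on this event.

**(b) Splitting the noise.** Within an epoch, put
$$Q_k=\sum_{j<k}\big(\xi_{\pi(j+1)}(x_0)+\zeta_j\big),\qquad u_k=-\gamma\Big(Q_k-\frac kKQ_K\Big),\qquad b_k=\beta_k+\frac{Q_K}K .$$
Since $\xi_{\pi(k+1)}(x_k)=Q_{k+1}-Q_k+\beta_k$, the iterates satisfy (7), with $u_0=u_K=0$. By (11) and (13),
$$\gamma\|Q_k\|\le CcR/\Lambda,\qquad \|u_k\|\le CcR/\Lambda. \tag{17}$$
Let $D=\max_{k\le K}\|x_k-x_0\|$. We claim that
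$$\gamma\sum_{k<K}\|b_k\|^2\le Cc^2\Big(\gamma m\varepsilon^2+\mathbf 1\{D\ge2R\}\frac{D^2}{\gamma K}\Big). \tag{18}$$

First consider $Q_K/K$. If $D\ge2R$, its contribution is $(\gamma\|Q_K\|)^2/(\gamma K)\le Cc^2D^2/(\gamma K)$ by (17).

If $D<2R$, then $K=m$. The sum $\sum_{j\le m}\xi_{\pi(j)}(x_0)$ is zero when $m=n$. When $m<n$, its norm is at most $Ccm\varepsilon$, by (13) and the choice of $m$. By (14) and (11), the sum of the $\zeta_j$ also has norm at most $Ccm\varepsilon$. Hence $\|Q_K\|/K\le Cc\varepsilon$.

Next consider the $\beta_k$ with $\|x_k-x_0\|<2R$. The Jacobian of $\Phi_k$ is $2L_H$-Lipschitz and $\Phi_k(x_0)=0$. So (15) gives
$$\|\beta_k\|\le CLR\sqrt{\Lambda/(n-k)}+4L_HR^2 .$$
Since $\sum_{k<n}(n-k)^{-1}\le\Lambda$, the squares of these terms sum to at most
$$C(L^2R^2\Lambda^2+mL_H^2R^4)\le Cc^2m\varepsilon^2.$$

Indices $k<K$ with $\|x_k-x_0\|\ge2R$ occur only in the plain version. In that case $K=n$ and $D\ge2R$. By (16) and the third entry in $\gamma$, these indices contribute at most
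$$C\gamma L^2D^2\kappa\Lambda^2\le Cc^2D^2/(\gamma n)$$
to $\gamma\sum_k\|\beta_k\|^2$. This proves (18).

**(c) Some block is accepted.** Join all epochs into one sequence of at most $N$ steps. It satisfies (7), because $u$ vanishes at both ends of each epoch. For small $c$, (17) verifies the hypothesis of Lemma 1.

In an epoch with $D\ge2R$, the interval from its start to its farthest iterate is a crossing of length at most $K$. Summing (18) over the epochs therefore gives
$$\gamma\sum_k\|b_k\|^2\le Cc^2(\gamma N\varepsilon^2+V).$$
Lemma 1, together with (12) and $L_HR^2\le c\varepsilon$, now yields
$$V\le23\Delta+Cc^2(\gamma N\varepsilon^2+V).$$
Choose $c$ so that $Cc^2\le1/24$ here. Since $\gamma N\varepsilon^2\le3J\varepsilon R$, we obtain
$$V\le24\Delta+J\varepsilon R/6 .$$
Every rejected block contains a crossing of at most $mB$ steps. If all blocks were rejected, then $V\ge JR^2/\tau\ge J\varepsilon R/3$. This would force $J\le144\Delta/(\varepsilon R)$, contrary to the choice of $J$.

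**(d) An accepted block gives a stationary point.** In an accepted block, every epoch has $D<2R$ and $K=m$. By (18), the mean of its $b_k$ has norm at most $Cc\varepsilon$. Summing (7) over the block gives
$$\Big\|\frac1{mB}\sum_k\nabla f(x_k)\Big\|\le\frac R\tau+Cc\varepsilon\le\frac\varepsilon2+Cc\varepsilon .$$
By (4), $\|\nabla f(\hat x)\|\le\varepsilon/2+Cc\varepsilon+c\varepsilon/2$. This is at most $\varepsilon$ for small $c$.

**(e) Counting gradients.** From $LR^2\le\Delta$ and $\varepsilon^2\le L\Delta$ we get $\varepsilon R\le\Delta$. Thus $N=J\tau/\gamma=O(\Delta/(\gamma\varepsilon^2))$. The reciprocals of the first two entries in $\gamma$ are
$$O\Big(\big(\sigma\Lambda^{3/2}+\varepsilon\sqrt m\big)\big(\sqrt{mL_H/\varepsilon}+L\Lambda/\varepsilon\big)\Big).$$
In the guarded version, $\sqrt m=O(\sqrt\Lambda\min\{\sqrt n,\sigma/\varepsilon\})$, which gives the first bound. In the plain version, put $m=n$ and add $O(L\Lambda\sqrt{n\kappa})$ for the third entry. □

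### 5.4 Convergence Rate

We now express the result in the terms of [1]. Fix the problem constants, assume $\|\nabla f_i\|\le G$, and take $\varepsilon<1$ and $\delta=\varepsilon^2$. Then $\mathbb E\|\nabla f(\hat x)\|^2\le(1+G^2)\varepsilon^2$.

The criterion in [1] is the gradient of the Moreau envelope $e_{1/(4L)}f(x)=\min_z\{f(z)+2L\|z-x\|^2\}$. At the minimizer $z$, this gradient equals $4L(x-z)=\nabla f(z)$. By (A1), its norm is at most $\frac43\|\nabla f(x)\|$.

The guarded version uses $N/m=\widetilde O(\varepsilon^{-3}/n+\varepsilon^{-5/2}/\sqrt n+\varepsilon^{-3/2})$ epochs, counting each shortened epoch as a whole one. With a budget of $T$ epochs, therefore,
$$\mathbb E\|\nabla e_{1/(4L)}f(\hat x)\|^2=\widetilde O\Big(\frac1{(nT)^{2/3}}+\frac1{n^{2/5}T^{4/5}}+\frac1{T^{4/3}}\Big).$$
The plain version has the additional term $\sqrt{\kappa/n}\,/T$. No condition links $T$ to $n$, whereas the rate in [1] needs $T$ of order at least $n^3$. Apart from logarithms, the displayed rate is below the $1/T$ rate of gradient descent throughout $1\ll T\ll n^2$.

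### 5.5 A Matching Lower Bound

The next theorem allows the indices and stepsizes to be chosen with full knowledge of the problem. It covers SGD, fixed orders, designed permutations and both versions of our algorithm.

**Theorem 2.** There are positive absolute constants $L,L_H,\sigma,\Delta,\varepsilon_0,c_0$ with the following property. For every $n\ge2$ and $0<\varepsilon\le\varepsilon_0$, there is a problem (1) in dimension at most $n+1$ that satisfies (A1)–(A3), $\|\nabla f_i\|\le\sigma$ and $f(0)-\inf f\le\Delta$, and for which the following holds. Run (2) from $x_0=0$ with any indices $i_k$ and any $\gamma_k\in[0,1/L]$. If the convex hull of $x_0,\dots,x_N$ contains an $\varepsilon$-stationary point, then
$$N\ge c_0\big(\varepsilon^{-3}+\min\{\sqrt n,\varepsilon^{-1}\}\,\varepsilon^{-5/2}\big).$$

Both constructions use the tendency of gradient noise to push iterates away from regions of high curvature, an effect studied for SGD by Blanc et al. [16].

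*Proof.* It suffices to give one problem for each of the two terms. Write $x=(s,y)$ with $s\in\mathbb R$. Let $\chi$ be smooth and nondecreasing, equal to $s$ for $s\le1/\varepsilon$, and constant for $s\ge1/\varepsilon+1$. Choose it with its first three derivatives bounded by absolute constants.

In both problems, the initial gap and the first three derivatives of each $f_i$ are bounded by absolute constants. So the assumptions hold, and we may take $L\ge1$ as large and $\varepsilon_0$ as small as needed. We show that some iterate must have $s>1/\varepsilon$, and we count the steps until this first happens.

**(a) The term $\varepsilon^{-3}$.** Let $y\in\mathbb R$. Choose numbers $a_i$ with sum zero and $1\le|a_i|\le2$. Fix smooth $4$-periodic functions $\psi$ and $\mu$ with $0\le\psi\le1$, $\mu\ge2$, and
$$\psi(s)=e^s/3,\qquad \mu(s)=3e^{4s+4}\qquad\text{on }[-1,1].$$
Let $\omega\ge0$ be smooth, compactly supported, and equal to $1$ on $[-2,2]$. Set
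$$f_i(s,y)=-2\varepsilon\chi(s)+\omega(y)\Big(\tfrac12\mu(s)y^2+a_i\psi(s)y\Big).$$

Take $L\ge\max\mu$. For $|y|\le1$, a step of size $\gamma$ maps $y$ to $(1-\gamma\mu)y-\gamma a_i\psi$. Hence $|y_k|\le1$ for all $k$.

The convex set $\{s\le1/\varepsilon,\ |y|\le1\}$ contains no $\varepsilon$-stationary point. Indeed, $|\partial_yf|\ge2\varepsilon$ if $|y|\ge\varepsilon$, and otherwise $|\partial_sf|\ge2\varepsilon-C\varepsilon^2>\varepsilon$.

Let $W=s-y^2/2$. For large $L$, one step changes $W$ by at most $1/2$. Suppose $W\in[4j-1,4j]$ for an integer $j$. Then $|s-4j|\le1$, so $\psi'=\psi$ and $\mu'=4\mu$. The change of $W$ in the next step is exactly
$$2\gamma\varepsilon-\gamma\mu y^2-\tfrac12\gamma^2(\mu y+a_i\psi)^2 .$$
Use $\gamma\mu\le1$ and the inequality $p^2+\frac12(p+q)^2\ge q^2/3$. The change is at most
$$2\gamma\varepsilon-\gamma^2\psi^2/3\le3\varepsilon^2/\psi^2\le200\varepsilon^2 .$$
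So $W$ needs at least $1/(400\varepsilon^2)$ steps to pass through each such interval. It must pass through $\Omega(1/\varepsilon)$ of them before $s>1/\varepsilon$. This takes $\Omega(\varepsilon^{-3})$ steps.

**(b) The second term.** Let $y\in\mathbb R^n$, $\ell=\sqrt\varepsilon$ and $v_i=e_i-\mathbf 1/n$, where $e_i$ is the $i$th unit vector. Fix a smooth $4$-periodic $\theta\ge0$ with $\theta'=1$ on $[0,3]$. Fix a smooth nondecreasing $g$ that equals $0$ on $(-\infty,1]$ and $15$ on $[4,\infty)$. Set
$$f_i(s,y)=-2\varepsilon\chi(s)+\ell^3\Big[2\sqrt{1+\|y\|^2/\ell^2}+\theta(s/\ell)\,g(\|y\|^2/\ell^2)\Big]+\langle v_i,y\rangle .$$
As a function of $x/\ell$, the bracket has derivatives of orders one to three bounded independently of $n$. This gives the required regularity.

For $s\le1/\varepsilon$ we have
$$\partial_sf=\varepsilon(\theta'g-2),\qquad \nabla_yf=h(x)\,y,\qquad 0\le h\le C_1\ell,\qquad \|\nabla_yf\|\le C\varepsilon,$$
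with an absolute constant $C_1\ge1$. If $\|y\|\le\ell$, then $\partial_sf=-2\varepsilon$. Otherwise $\|\nabla_yf\|\ge\sqrt2\,\varepsilon$. So the half-space $s\le1/\varepsilon$ contains no $\varepsilon$-stationary point. Since $1/2\le\|v_i\|^2\le1$, for small $\varepsilon$ we also have
$$\gamma_k/2\le\|y_{k+1}-y_k\|\le2\gamma_k . \tag{19}$$

*Progress in a window.* Put $\Gamma_0=1/(4C_1\ell)$, which is at least $6$ for small $\varepsilon$. Consider $M$ consecutive steps, all taken from points where $\theta'=1$, whose stepsizes sum to $\Gamma\in[\Gamma_0,2\Gamma_0]$. Call step $k$ *near* if $\|y_k\|<2\ell$, and *far* otherwise. Let $\Gamma_{\rm near}$ and $\Gamma_{\rm far}$ be the corresponding sums of stepsizes.

Divide the window into $P\le\min\{M,1+3M/n\}$ groups of at most $n/2$ consecutive steps. If $k$ and $k'$ are the first and last near steps of a group, then
$$y_{k'}=Ay_k-\sum_{k\le j<k'}A_j\gamma_jv_{i_j}.$$
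Here $A,A_j\in[1/2,1]$, because $C_1\ell\Gamma\le1/2$. The vector $z=\sum_{k\le j<k'}A_j\gamma_je_{i_j}$ has at most $n/2$ nonzero entries, and all its summands are nonnegative. Therefore
$$16\varepsilon\ge\|y_{k'}-Ay_k\|^2=\|z\|^2-\frac{\langle z,\mathbf 1\rangle^2}n\ge\frac{\|z\|^2}2\ge\frac18\sum_{k\le j<k'}\gamma_j^2 .$$
By Cauchy–Schwarz, the near steps other than the last near step of each group have total stepsize at most $\sqrt{128\varepsilon MP}$.

Now let $k$ be the last near step of a group, and let $k''$ be the next near step in the window. From (19),
$$\gamma_k\le8\ell+4\sum_{k<j<k''}\gamma_j.$$
These sums involve disjoint sets of far steps. The final near step of the window has no successor, and its stepsize is at most $1$. Altogether,
$$\Gamma_{\rm near}\le20\ell\sqrt{MP}+4\Gamma_{\rm far}+1 .$$
Since $g=15$ at far steps, the increase of $s$ over the window is at most
$$\varepsilon(2\Gamma_{\rm near}-13\Gamma_{\rm far})=\varepsilon(3\Gamma_{\rm near}-12\Gamma_{\rm far}-\Gamma)\le\varepsilon\big(60\ell\sqrt{MP}-\Gamma_0/2\big).$$
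We have $\sqrt{MP}\le\sqrt M+2M/\sqrt n$ and $60\ell\sqrt M-\Gamma_0/2\le1800\ell^2M/\Gamma_0$. So this increase is at most
$$C\ell\varepsilon\,(\varepsilon+n^{-1/2})\,M . \tag{20}$$

*Counting steps.* For small $\varepsilon$, one step changes $s$ by at most $\ell$. A passage through $[4j\ell,(4j+3)\ell]$ therefore contains consecutive steps, all taken inside that interval, that increase $s$ by at least $2\ell$.

Cut these steps into windows as above and one remainder of total stepsize less than $\Gamma_0$. The remainder increases $s$ by at most $2\varepsilon\Gamma_0\le\ell$. By (20), the passage takes $\Omega(\varepsilon^{-1}\min\{\sqrt n,\varepsilon^{-1}\})$ steps. There are $\Omega(\varepsilon^{-3/2})$ such intervals between $0$ and $1/\varepsilon$, which gives the second term. □

### 5.6 Further Discussion

For fixed $n$, Theorem 2 shows that the exponent $2/3$ in [1] cannot be improved by changing the order, the schedule within $[0,1/L]$, or the averaging weights. Theorems 1 and 2 together settle the joint dependence on $n$ and $\varepsilon$, up to logarithms.

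Our upper bounds concern a block average. We do not claim them for the randomly chosen epoch iterate returned in [1]. We also do not show that the guard is necessary in high dimension. The polynomial dependence on $d$ in the plain version enters only through (16), so it disappears for any class of losses on which (16) holds with $\kappa=O(1)$.
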